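# The Noise Threshold of Outlier Identification and the Optimality of Coherence Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence Pursuit (CoP) separates inliers from outliers by summing the coherences of each data point with all the others, and it has been observed to withstand strong noise. This paper determines how much noise any method can withstand. Suppose $n_1$ Gaussian inliers in a random $r$-dimensional subspace of $\mathbb R^m$ and $n_2$ isotropic outliers are observed at noise-to-signal ratio $\tau$. In high dimensions, exact identification of the outliers has a sharp threshold at the solution of
$$\frac{m^2n_1}{4r^2\tau^8\,(\sqrt{\log n_1}+\sqrt{\log n_2})^2}+\frac{mn_1}{r^2\tau^4}=1 .$$
The impossibility result applies to every estimator, regardless of running time. We also find the exact threshold of CoP with squared coherences. It is optimal, including the constant, if and only if $n_2=o(n_1)$ and $r^2\gg n_1\log n_1$. In that regime CoP finds every outlier at noise levels where no estimate of the subspace is correlated with the truth. A resolvent version of the coherence value, or a spectral method at small rank, attains the threshold in the other cases.

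## I. Introduction

Robust Principal Component Analysis (PCA) with outlying columns involves two tasks: deciding which columns are outliers, and estimating the subspace of the others. The Coherence Pursuit algorithm of Rahmani and Atia [1] performs the first task from the Gram matrix, without fitting a subspace. Their experiments show that it still separates the two groups when the noise is as strong as the signal, and their Theorem 8 gives a sufficient condition for separation.

That condition requires $r^2<m$ and a noise level whose fourth power is $O(\min(m,n_1)/r)$. We ask how far such a guarantee can be improved, either for CoP or for any other method.

### A. The noisy inlier-outlier structure

We use the additive noise model of [1, Sec. III-B] with Gaussian columns, as in the haystack model [2].

**Data Model 1.** Let $P$ be the projector onto a uniformly random $r$-dimensional subspace of $\mathbb R^m$. Let $\mathcal I$ be an independent, uniformly random $n_1$-subset of $[n]$, where $n=n_1+n_2$. Given $P$ and $\mathcal I$, the columns of $D$ are $d_i=a_i+e_i$, with all summands independent, and:

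1. $a_i\sim\mathcal N(0,P/r)$ for the inliers $i\in\mathcal I$, and $a_i\sim\mathcal N(0,I/m)$ for the outliers.
2. $e_i\sim\mathcal N(0,\tau^2I/m)$ for every $i$.

Without noise, the normalized columns follow Assumption 1 of [1] exactly. Theorem 8 of [1] uses a different noise law, which perturbs only the inliers. Under that law the column norms reveal the labels, so no impossibility result can hold.

**Assumption 1.** As $n\to\infty$,
$$1\le n_2=O(n_1),\qquad n=O(m),\qquad \log m=O(\log n),\qquad \log^3n\le r\le n/\log^2n .$$

Data Model 1 and Assumption 1 are in force throughout. Estimators may use $r$, $n_1$ and $\tau$.

### B. Notation and definitions

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The traceless part of an $m\times m$ matrix is $A^\circ=A-(\operatorname{tr}A/m)I$. We write w.h.p. for probability $1-o(1)$ and w.o.p. for probability $1-n^{-\omega(1)}$. Positive constants $c,C$ may change between occurrences. Set
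$$\theta=\frac{m}{r\tau^2},\quad \kappa=\frac{\theta}{1+\theta},\quad \alpha=\frac{\theta r}{m},\quad \lambda=\frac{\theta^2r}{m},\quad b=\frac{\theta^2n_1}{m},\quad \gamma=\frac{n_1}{m}.$$
Then $br=n_1\lambda$, $\alpha\sqrt m=\sqrt{\lambda r}$ and $\theta\gamma=\sqrt{\gamma b}$. We use three scalings of the data:
$$x_i=d_i/\|d_i\|,\qquad w_i=\sqrt m\,d_i/\tau,\qquad y_i=w_i/\sqrt{1+\alpha}.$$
An inlier has $w_i\sim\mathcal N(0,I+\theta P)$, and an outlier has $y_i\sim Q:=\mathcal N(0,I)$. The matrix $W_J$ has columns $w_k$, $k\in J$. We put $W=W_{[n]}$ and $S_J=W_JW_J^T$.

**Definition 1.** The coherence value of column $i$ is $\mathbf p(i)=\sum_{k\ne i}(x_i^Tx_k)^2$. This is the case $p=2$ of [1].

**Definition 2.** Let $K=\sqrt{2\log n_1}+\sqrt{2\log n_2}$. The coherence level $\tau_c$, the spectral level $\tau_s$ and the critical level $\tau_*$ are given by
$$\tau_c^4=\frac{m}{rK}\sqrt{\frac{n_1}{2}},\qquad \tau_s^4=\frac{mn_1}{r^2},\qquad \Big(\frac{\tau_c}{\tau_*}\Big)^8+\Big(\frac{\tau_s}{\tau_*}\Big)^4=1 .$$

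Note that $b=(\tau_s/\tau)^4$. When $b<1$, put
$$\Delta^2=\frac{n_1\lambda^2}{2(1-b)} .$$
Then $\tau=\tau_*$ is equivalent to $\Delta=K$.

## II. Related Work

Robust subspace recovery is surveyed in [3]. The noise guarantees for CoP [1], inner-product thresholding [4] and leverage scores [5] are sufficient conditions. Recent work gives a sharp transition in the inlier fraction for Tyler's estimator [6], and a noise-tolerant detector for subspaces of constant dimension [7]. For nearest-neighbor search, a noise limit is derived in [8] by comparing two Gaussian variances inside a known subspace. Here that argument rules out only $\tau^4\gtrsim m^2/r$, which is far above $\tau_*^4$.

The closest algorithmic analysis is that of Kammoun and Couillet [9]. For $m\asymp n$, they show that suitable inner-product kernels obtain nontrivial clustering from covariance differences on the scale $\lambda\asymp n^{-1/2}$. Sharp exact-recovery thresholds are known for Gaussian mixtures with different means [10] and for hidden communities [11]. From that literature we take two devices: exchanging labels to prove a converse, and leave-one-out refinement [12]. In our model both classes have mean zero, and the entries of the Gram matrix are dependent.

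The level $\tau_s$ is the Baik–Ben Arous–Péché transition of the inliers [13], [14]. For fixed rank and $b<1$, Onatski, Moreira and Hallin [15] show that the log-likelihood ratio is asymptotically a log-determinant. Our score is essentially the linearized change in their statistic when one column is added. For growing rank, the corresponding spherical integrals are known to leading exponential order [16], whereas we need likelihood increments to within $o(\log n)$. Our posterior mean is an instance of rotation-invariant shrinkage [17]. The proofs also use a Schwinger–Dyson identity, as in [18], and the Gromov–Milman iteration of the Poincaré inequality [19].

### A. Motivation and summary of contributions

**Limits.** To our knowledge, no earlier result locates the noise level at which outlier identification becomes impossible when the subspace is unknown.

**Optimality.** CoP discards the signs of the inner products and makes a single pass. The cost of these simplifications has been unknown.

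The contributions are as follows.

- No estimator identifies the outliers above $\tau_*$ (Theorem 1).
- They can be identified below $\tau_*$ (Theorem 2).
- The threshold of CoP is exactly $(n_1/n)^{1/8}\tau_c$ (Theorem 3).
- The law of one inlier given the others agrees with an explicit Gaussian, even on polynomially rare events (Lemma 7). This is the main tool.

## III. Proposed Method

Let $z=m+\theta n_1$. For a set $J$ of columns, define
$$B_J=\theta r\,\big[(zI-\kappa S_J)^{-1}\big]^\circ .$$

> **Algorithm 1: Resolvent Coherence Pursuit** (for $b<1$)
>
> **1. Reference sets.** For each $i$, let $J_i$ consist of those $k\ne i$ with $m\sum_{l\notin\{i,k\}}(x_k^Tx_l)^2\ge n+n_1\lambda/2$.
>
> **2. Scores.** Set $q_i=\frac12y_i^TB_{J_i}y_i$.
>
> **Output:** The $n_1$ columns with the largest scores.

The first step is CoP with column $i$ left out. To interpret the second, expand the resolvent in powers of $S_J$. The term $y_i^TS_J^jy_i$ sums products of inner products along closed walks of length $j+1$ through column $i$. Up to normalization, CoP keeps only $j=1$. The longer walks use the signs and produce the factor $1/(1-b)$ in $\Delta^2$.

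By the Woodbury identity, all scores can be computed from the Gram matrix. The total cost is $O(mn^2+n^4)$.

## IV. Theoretical Investigations

We give the impossibility result first, then the matching guarantee, and then the threshold of CoP. In each statement $\delta\in(0,1)$ is fixed.

### A. A limit for all estimators

**Theorem 1.** *If $\tau\ge(1+\delta)\tau_*$, then every estimator $\hat{\mathcal I}(D)$ satisfies $\mathbb P(\hat{\mathcal I}=\mathcal I)\to0$.*

### B. Attaining the limit

**Theorem 2.** *If $\tau\le(1-\delta)\tau_*$, then some estimator satisfies $\mathbb P(\hat{\mathcal I}=\mathcal I)\to1$. It runs in polynomial time if $r^2=\Omega(n\log n)$ or $n_2=o(n_1)$. In the first case it is Algorithm 1, applied after adding a suitable amount of noise.*

Since $(\tau_s/\tau_c)^4=K\sqrt{2n_1}/r$, the two terms in the threshold exchange roles at $r\asymp\sqrt{n\log n}$. At larger ranks $\tau_*\sim\tau_c$, and at smaller ranks $\tau_*\sim\tau_s$.

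**Remark 1.** When $r^2=o(n\log n)$ and the outliers form a constant fraction of the data, our estimator searches over subsets. We do not know whether a polynomial-time method attains the same constant there.

### C. The threshold of Coherence Pursuit

**Theorem 3.** *Let $\tau_{\rm CoP}=(n_1/n)^{1/8}\tau_c$. If $\tau\le(1-\delta)\tau_{\rm CoP}$, then w.h.p. every inlier has a larger coherence value than every outlier. If $\tau\ge(1+\delta)\tau_{\rm CoP}$, then w.h.p. this fails.*

The three theorems have the following consequences.

I) CoP tolerates $\tau^4$ of order $(m/r)\sqrt{n/\log n}$, and it does not need $r^2<m$.

II) The ratio $\tau_{\rm CoP}/\tau_*$ tends to one exactly when $n_2=o(n_1)$ and $r^2\gg n\log n$. At such ranks, with $n_1=n_2$, the best possible method tolerates only $2^{1/8}\approx1.09$ times as much noise as CoP.

III) When $r^2\ll n\log n$, CoP loses a factor of order $(n\log n/r^2)^{1/8}$.

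### D. Identification without subspace recovery

**Corollary 4.** *If $\tau\ge(1+\delta)\tau_s$, then every rank-$r$ projector $\hat P$ computed from $D$ and $\mathcal I$ has $\mathbb E\operatorname{tr}(\hat PP)=o(r)$. In particular, for $(1+\delta)\tau_s\le\tau\le(1-\delta)\tau_{\rm CoP}$, CoP finds all outliers although the subspace cannot be estimated.*

The ratio of the endpoints of this interval diverges when $r^2\gg n\log n$.

## V. Proofs of the Main Results

Probabilities are conditional on $\mathcal I$, except where we discuss its posterior. Let $\mathcal F_i$ be generated by all columns other than $i$, and put $k_0=\lfloor n/\log^2n\rfloor$. We use four standard facts.

**(F1)** [20] A standard Gaussian $p\times q$ matrix with $p\le q$ has expected norm at most $\sqrt p+\sqrt q$. With probability at least $1-2e^{-u^2/2}$, its singular values lie within $\sqrt p+u$ of $\sqrt q$.

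**(F2)** [21] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. Under $\mathcal N(0,\Sigma)$, $\operatorname{Var}f\le\|\Sigma\|\,\mathbb E\|\nabla f\|^2$.

**(F3)** [21] For symmetric $A$ and standard Gaussian $g$, each of $\pm(g^TAg-\operatorname{tr}A)$ exceeds $\sqrt2\|A\|_Ft+\|A\|t^2$ with probability at most $e^{-t^2/2}$.

**(F4)** [22], [23] Let $G$ be a standard Gaussian $m\times n_1$ matrix, and suppose $\gamma\to\gamma_0\in[0,\infty)$. Map each eigenvalue $s$ of $G^TG$ to
$$v=(s-m-n_1)/\sqrt{mn_1}.$$
The empirical law of these values converges in probability to a law $F$ for which $(1+\gamma_0+\sqrt{\gamma_0}\,v)F(dv)$ is the semicircle law on $[-2,2]$. By interlacing, perturbations of rank $o(n)$ do not change the limit.

The following lemmas are proved in Section VI.

**Lemma 5.** *Suppose $\limsup b<1$. Then w.o.p.:*

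(a) *Every $J$ with $|J\setminus\mathcal I|\le k_0$ satisfies $\|W_J\|\le\sqrt m+\sqrt{n_1}+o(\sqrt n)$ and $zI-\kappa S_J\succeq\frac{cm}{1+\theta}I$.*

(b) *Let $M=\mathbb E[P\mid W_{\mathcal I}]$ and $R=(zI-\kappa S_{\mathcal I})^{-1}$. Then $M=rR(I+E)$, where $E$ is symmetric, commutes with $R$, and has norm $O(\sqrt{\lambda\gamma}+\sqrt{\lambda b})+n^{-\omega(1)}$.*

**Lemma 6.** *Suppose $\limsup b<1$. Then w.o.p., all $J$ with $|J\triangle\mathcal I|\le k_0$ satisfy*
$$\|B_J\|=O(\lambda),\qquad \|B_J\|_F=O(\Delta),\qquad \|B_J-B_{\mathcal I}\|_F=O(\Delta/\log n).$$
*Moreover, $\|B_{\mathcal I}\|_F^2=(2+o(1))\Delta^2$ w.h.p.*

For $i\in\mathcal I$, let $\mu_i$ be the law of $y_i$ given $\mathcal F_i$. It depends only on the other inliers. On the event $\|B_{\mathcal I\setminus i}\|\le1/2$, define
$$\nu_i=\mathcal N\big(0,(I-B_{\mathcal I\setminus i})^{-1}\big),\qquad h_i=d\mu_i/d\nu_i .$$

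**Lemma 7.** *Suppose $\limsup b<1$ and $\Delta^2=O(\log n)$. For each fixed $\eta>0$, w.o.p.*
$$\mu_i(h_i>n^\eta)+Q(h_i<n^{-\eta})=n^{-\omega(1)} .$$

In particular, $\mu_i(\cdot)\le n^\eta\nu_i(\cdot)+n^{-\omega(1)}$. Let $A$ be symmetric, traceless and $\mathcal F_i$-measurable. Under $\nu_i$, the mean of $y^TAy$ is $\operatorname{tr}(AB_{\mathcal I\setminus i})+O(\lambda\Delta\|A\|_F)$. Hence (F3) gives
$$\big|y_i^TAy_i-\operatorname{tr}(AB_{\mathcal I\setminus i})\big|\le(1+o(1))\big(\sqrt2\|A\|_Ft+\|A\|t^2\big)\tag{1}$$
for $t\ge1$, outside probability $2n^\eta e^{-t^2/2}+n^{-\omega(1)}$.

**Lemma 8.** *Suppose $\alpha\to0$. Let $T$ be a fixed set containing at least $n_1n^{-o(1)}$ inliers and at least $\max(1,n_2n^{-o(1)})$ outliers. Let $A$ be a symmetric traceless matrix determined by the columns outside $T$. Assume that for a deterministic $\sigma>0$ and a constant $c\in(0,1)$:*

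(i) *w.h.p., $\sqrt2\|A\|_F=(1+o(1))\sigma$ and $\|A\|=o(\sigma/\sqrt{\log n})$;*

(ii) *a given inlier $i\in T$ has $y_i^TAy_i\le(1-c)K\sigma$ w.h.p.*

*Then for some constant $c'>0$, w.h.p. there are an outlier $j\in T$ and at least $n^{c'}$ inliers $i\in T$ with $y_j^TAy_j\ge y_i^TAy_i+c'\sigma\sqrt{\log n}$.*

**Lemma 9.** *Let $\tilde\lambda=\lambda/(1+\alpha)^2=m/(r(1+\tau^2)^2)$. For each fixed $i$, $J$ and $t\ge0$, outside probability $2e^{-t^2/2}+n^{-\omega(1)}$,*
$$\Big|m\!\sum_{k\in J\setminus i}\!(x_i^Tx_k)^2-|J|-\tilde\lambda|J\cap\mathcal I|\mathbf 1_{i\in\mathcal I}\Big|\le(1+o(1))(1+\tilde\lambda)\big(t\sqrt{2|J|}+t^2\big)+o(n\tilde\lambda+\sqrt n).$$
*The error terms are uniform in $i$, $J$ and $t$.*

### Proof of Theorem 1

The hypothesis gives $b\le1-c$ and $\Delta\le(1-c)K$. Let $\pi$ be the posterior law of the inlier set. Every estimator satisfies
$$\mathbb P(\hat{\mathcal I}=\mathcal I)\le\mathbb E\max_J\pi(J)\le\Big(\mathbb E\sum_J\pi(J)^2\Big)^{1/2}=\big(\mathbb E\,\pi(\mathcal I)\big)^{1/2}.$$
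It therefore suffices to show that $\pi(\mathcal I)\to0$ in probability.

Let $\mathcal I^{ij}$ be obtained from $\mathcal I$ by exchanging an inlier $i$ for an outlier $j$. Put $\ell_i=d\mu_i/dQ$, which is proportional to $h_i(y)\exp(y^TB_{\mathcal I\setminus i}y/2)$. The vector $y_j$ has law $Q$ and is independent of the inliers. By Lemma 7, w.h.p. all pairs satisfy
$$\frac{\pi(\mathcal I^{ij})}{\pi(\mathcal I)}=\frac{\ell_i(y_j)}{\ell_i(y_i)}\ge n^{-2\eta}\exp\Big(\tfrac12y_j^TB_{\mathcal I\setminus i}y_j-\tfrac12y_i^TB_{\mathcal I\setminus i}y_i\Big).$$

Let $T$ consist of $k_0$ inliers and all outliers, and set $A=B_{\mathcal I\setminus T}/2$. For an inlier $i\in T$, the matrix $A_i=B_{\mathcal I\setminus i}/2-A$ is traceless and depends only on the other inliers. By Lemma 6, $\|A_i\|_F=O(1/\sqrt{\log n})$. Applying (F3) and (1) with $t=(\log n)^{2/3}$ shows that $y_j^TA_iy_j$ and $y_i^TA_iy_i$ are $o(\log n)$ w.o.p. Thus w.h.p., for all such pairs,
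$$\pi(\mathcal I^{ij})/\pi(\mathcal I)\ge n^{-3\eta}\exp\big(y_j^TAy_j-y_i^TAy_i\big).\tag{2}$$

We now apply Lemma 8 with $\sigma=\Delta$. Condition (i) follows from Lemma 6, which also gives $\operatorname{tr}(AB_{\mathcal I\setminus i})=(1+o(1))\Delta^2$. Take $t=cK/4$ and a sufficiently small $\eta$ in (1). Then $y_i^TAy_i\le(1-c/2)K\Delta$ w.h.p., which is condition (ii).

Hence at least $n^{c'}$ pairs have a nonnegative exponent in (2). Summing over them gives $1/\pi(\mathcal I)\ge n^{c'-3\eta}$. This diverges when $\eta<c'/3$. ∎

### Proof of Theorem 2

Adding independent Gaussian noise raises $\tau$ and preserves Data Model 1. We distinguish two cases. If $r^2=\Omega(n\log n)$, then $\tau_s/\tau_*$ is bounded away from one, so the first case applies after decreasing $\delta$.

**Case 1: $\tau_s\le(1-\delta/2)\tau_*$.** Raise $\tau$ to $(1-\delta/4)\tau_*$ and run Algorithm 1. Now $b\le1-c$, $\Delta\ge(1+c)K$, $n_1\lambda^2\asymp\log n$ and $\tilde\lambda\sim\lambda$.

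By Lemma 9, each $m\mathbf p(k)$ is within $n_1\lambda/4$ of $n+n_1\lambda\mathbf 1_{k\in\mathcal I}$, outside probability $n^{-c}$. Markov's inequality shows that w.h.p. there are at most $n^{1-c/2}$ exceptions. Lemma 9 with $|J|=1$ shows that every single term $m(x_i^Tx_k)^2$, $i\neq k$, is $o(n\lambda)$ w.o.p. Therefore w.h.p. $|J_i\triangle\mathcal I|\le k_0$ for all $i$.

The matrix $A=B_{J_i}/2$ is $\mathcal F_i$-measurable. By Lemma 6, w.h.p. and uniformly in $i$, we have $\sqrt2\|A\|_F\sim\Delta$ and $\|A\|=O(\lambda)$. For inliers we also have $\operatorname{tr}(AB_{\mathcal I\setminus i})\sim\Delta^2$.

Fix a small $c_1>0$. Apply (F3) to the outliers with $t=\sqrt{2\log n_2}+c_1\sqrt{\log n}$. Apply (1) to the inliers with $t=\sqrt{2\log n_1}+c_1\sqrt{\log n}$ and $\eta<c_1^2/2$. Union bounds give, w.h.p.,
$$\max_{j\notin\mathcal I}q_j\le\Delta\big(\sqrt{2\log n_2}+2c_1\sqrt{\log n}\big),\qquad \min_{i\in\mathcal I}q_i\ge\Delta\big(\Delta-\sqrt{2\log n_1}-2c_1\sqrt{\log n}\big).$$
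Since $\Delta-K\ge c\sqrt{\log n}$, the two groups are separated when $c_1$ is small.

**Case 2: $\tau_s>(1-\delta/2)\tau_*$.** Raise $\tau$ to $(1-\delta/2)\tau_s$. Now $b>1$ is constant, $\theta\asymp\sqrt{m/n}$ is bounded below, and $\alpha\sqrt m=o(\sqrt n)$.

For each $i$, choose $J\subset[n]\setminus i$ of size $n_1-1$ to maximize the $(r-1)$th largest singular value of $W_J$. If $n_2=o(n_1)$, take $J=[n]\setminus i$ instead. Let $\Pi_i$ project onto the top $r-1$ left singular vectors of $W_J$. The estimator returns the $n_1$ columns with the largest values of $\|\Pi_iw_i\|^2$. Write $L=\sqrt m+\sqrt{n_1}$.

*The selected singular values exceed $L$.* In a basis adapted to $P$,
$$W_{\mathcal I}^TW_{\mathcal I}=H+(1+\theta)G_1^TG_1,\qquad H=G_2^TG_2,$$
where $G_1$ and $G_2$ are independent standard Gaussian matrices with $r$ and $m-r$ rows. Choose $\theta'$ so that $b'=\theta'^2n_1/m$ equals $(1+b)/2$, and put
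$$s_0=(1+\theta')(n_1+m/\theta')=m+n_1+\big(\sqrt{b'}+1/\sqrt{b'}\big)\sqrt{mn_1}.$$
By (F1), $s_0-\|H\|\ge c\sqrt{mn}$ w.h.p. The semicircle integral of $(\sqrt{b'}+1/\sqrt{b'}-v)^{-1}$ is $1/\sqrt{b'}$. Writing $\frac1{s_0-s}=\frac1{s_0}\big(1+\frac s{s_0-s}\big)$ and using (F4) along subsequences, we get
$$\operatorname{tr}(s_0I-H)^{-1}\sim\frac{n_1+m/\theta'}{s_0}=\frac1{1+\theta'} .$$
Apply (F3) with $t=C\sqrt r$ over a $1/4$-net of the unit sphere of $\mathbb R^r$. Since $r=o(n)$, w.h.p.
$$(1+\theta)G_1(s_0I-H)^{-1}G_1^T\succeq(1-o(1))\frac{1+\theta}{1+\theta'}I\succ I .$$
By Sylvester's law of inertia, $W_{\mathcal I}^TW_{\mathcal I}$ has $r$ eigenvalues above $s_0$. By interlacing, each selected $W_J$ has $r-1$ singular values above $L+c\sqrt n$.

*The excess comes from the subspace.* Let $N(\cdot)$ be the root mean square of the top $r-1$ singular values. It is $(r-1)^{-1/2}$-Lipschitz and is bounded by the spectral norm. Up to column factors of at most $\sqrt{1+\alpha}$, the matrix $(I-P)W$ is a projected standard Gaussian matrix. By (F1), (F2) and a union bound over $2^n$ sets, w.h.p.
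$$N\big((I-P)W_J\big)\le\sqrt m+\sqrt{|J|}+o(\sqrt n)\quad\text{for all }J .$$
For a selected $J$ it follows that
$$\|P\Pi_iW_J\|_F^2\ge(r-1)\big[(L+c\sqrt n)^2-(L+o(\sqrt n))^2\big]\ge cr\sqrt{mn}.$$
By (F1), $\|W\|^2=O(m)$ and $\|PW\|^2=O((1+\theta)n)$. Consequently, w.h.p. for all $i$,
$$\theta\operatorname{tr}(P\Pi_i)\ge cr,\qquad \theta\|P\Pi_i\|^2\le\theta\|PW\|^2/L^2=O(1).$$

*The scores separate.* Given $P$ and $\mathcal F_i$, the vector $\Pi_iw_i$ is Gaussian. Its covariance has bounded norm and rank $r-1$. The trace is at least $r-1+cr$ for an inlier and is $(1+o(1))r$ for an outlier. By (F3) with $t=\log n$, all deviations are $o(r)$. ∎

### Proof of Theorem 3

We have $\tau_{\rm CoP}\to\infty$, and $\tau=\tau_{\rm CoP}$ is equivalent to $n_1\lambda=K\sqrt{2n}$.

Suppose first that $\tau\le(1-\delta)\tau_{\rm CoP}$. Since $\tilde\lambda$ decreases in $\tau$, we have $n_1\tilde\lambda\ge(1+c)K\sqrt{2n}$. Apply Lemma 9 with $J=[n]$ and the two values of $t$ used in Case 1. Then w.h.p.
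$$m\Big(\min_{i\in\mathcal I}\mathbf p(i)-\max_{j\notin\mathcal I}\mathbf p(j)\Big)\ge(1-o(1))n_1\tilde\lambda-(1+o(1))\sqrt{2n}\,\big(K+2c_1\sqrt{\log n}\big),$$
which is positive for small $c_1$.

Now suppose $\tau\ge(1+\delta)\tau_{\rm CoP}$. Then $\alpha\to0$ and $n_1\tilde\lambda\le(1-c)K\sqrt{2n}$. Let $T$ contain $\lceil n_1/\log^2n\rceil$ inliers and $\lceil n_2/\log^2n\rceil$ outliers, and set $A=(\sum_{k\notin T}x_kx_k^T)^\circ$. Apply Lemma 9 to $T$ and its complement, and use $\|y_i\|^2\sim m$. Then w.h.p.
$$m\mathbf p(i)=n+y_i^TAy_i+o(\sqrt{n\log n})\quad\text{for all }i\in T.\tag{3}$$
With $n'=n-|T|$, the same lemma gives
$$\|A\|_F^2=n'-\frac{n'^2}m+\sum_{k,l\notin T,\;k\ne l}(x_k^Tx_l)^2=n'+O\Big(\frac{n\sqrt{n\log n}}m\Big)\sim n .$$
By (F1), $\|A\|=O(\|W\|^2/m)=O(1+\theta\gamma)=O(n^{1/4})$. Lemma 9 also shows that a given inlier in $T$ has $y_i^TAy_i\le n_1\tilde\lambda+o(\sqrt{n\log n})$ w.h.p.

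Thus Lemma 8 applies with $\sigma=\sqrt{2n}$. By (3), some outlier has a larger coherence value than some inlier. ∎

### Proof of Corollary 4

Given $\mathcal I$, the outliers are independent of $(P,W_{\mathcal I})$. Hence $\mathbb E\operatorname{tr}(\hat PP)=\mathbb E\operatorname{tr}(\hat PM)\le r\,\mathbb E\|M\|$. Always $\|M\|\le1$, and Lemma 5 gives $\|M\|=O(r/m+\alpha)=o(1)$ w.o.p. The last claim follows from Theorem 3. ∎

## VI. Proofs of Intermediate Results

### Proof of Lemma 5

*An identity for the posterior mean.* Let $n_1\le N\le n$, and for the moment allow any $0<\theta\le\sqrt{m/N}$. Given $P$, let $X$ have $N$ independent $\mathcal N(0,I+\theta P)$ columns, and put $S=XX^T$. The posterior of $P$ has density proportional to $\exp(\kappa\operatorname{tr}(SP)/2)$ with respect to the invariant measure.

Work in an eigenbasis of $S$, with eigenvalues $s_k$. The posterior is invariant under coordinate sign changes, so $\mathbb E[P\mid X]$ is diagonal. Denote its entries by $p_k\ge0$.

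Under a rotation in the $(k,l)$ plane, the derivatives of $P_{kl}$ and $\operatorname{tr}(SP)$ are $P_{ll}-P_{kk}$ and $2(s_k-s_l)P_{kl}$. The invariant integral of $P_{kl}\exp(\kappa\operatorname{tr}(SP)/2)$ does not change under this rotation. Differentiating gives
$$p_k-p_l=\kappa(s_k-s_l)\,\mathbb E[P_{kl}^2\mid X].$$
Sum over $l$, using $P^2=P$ and $\operatorname{tr}P=r$. With $\Xi=PSP/(1+\theta)-NP$, the result is
$$(m+\theta N-\kappa s_k)\,p_k=r-\theta\,\mathbb E[\Xi_{kk}\mid X].$$

We bound $\Xi$ under the joint law of $(P,X)$. On the range of $P$, it is a centered $r\times r$ white Wishart matrix with $N$ degrees of freedom. Let $\log n\le u=o(\sqrt n)$, and put
$$\Lambda=3\sqrt N(\sqrt r+u),\qquad Z=\|\Xi\|\mathbf 1_{\|\Xi\|>\Lambda}.$$
Then $|\Xi_{kk}|\le\Lambda P_{kk}+Z$. By (F1) and Cauchy–Schwarz, $\mathbb EZ\le n^{O(1)}e^{-u^2/4}$. Markov's inequality for $\mathbb E[Z\mid X]$ shows that, outside probability $e^{-u^2/8}$,
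$$\big|(m+\theta N-\kappa s_k)p_k-r\big|\le\theta\Lambda p_k+n^{-\omega(1)}\quad\text{for all }k.\tag{4}$$

*Part (a).* Since $p_k\ge0$, (4) forces $\kappa s_k\le m+\theta N+\theta\Lambda$. At $\theta=\sqrt{m/N}$ this yields
$$\|X\|\le\sqrt m+\sqrt N+2(\sqrt r+u).\tag{5}$$
A sample with smaller $\theta$ is obtained by contracting the range of $P$. So (5) holds for all smaller $\theta$ with at least the same probability.

Now fix a set of at most $k_0$ outliers, with columns $\sqrt{1+\alpha}\,G$. Let $V$ have fresh independent $\mathcal N(0,\theta P)$ columns. The matrix $[W_{\mathcal I},G]$ is the average of the two matrices $[W_{\mathcal I},G\pm V]$. Each of these is a sample of $N=(1+o(1))n_1$ inliers, and $\theta\le\sqrt{m/N}$ because $\limsup b<1$.

Apply (5) with $u^2=n/\sqrt{\log n}$ and take a union bound over the $e^{O(n/\log n)}$ sets of outliers. The factor $\sqrt{1+\alpha}$ adds $O(\sqrt{\lambda r})=o(\sqrt n)$ to the norm, since $\lambda=br/n_1\to0$. This proves the norm bound. In the variable $v$ of (F4), it says that $v\le2+o(1)$. The second claim follows from the identity
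$$z-\kappa s=\frac m{1+\theta}\big(1+b-\sqrt b\,v\big).\tag{6}$$

*Part (b).* Use (4) with $N=n_1$ and $u=\sqrt r$. By part (a),
$$\frac{\theta\Lambda}{z-\kappa s_k}=O\Big(\frac{\theta(1+\theta)\sqrt{n_1r}}m\Big)=O\big(\sqrt{\lambda\gamma}+\sqrt{\lambda b}\big)=o(1).$$
Solving (4) for $p_k$ proves the claim. ∎

### Proof of Lemma 6

Subtract $z^{-1}I$ from the resolvent and use (6). This gives $B_J=\lambda\varphi(S_J)^\circ$, where
$$\varphi(s)=\frac{1+\gamma+\sqrt\gamma\,v}{1+\sqrt{\gamma b}}\,f(v),\qquad f(v)=\frac1{1+b-\sqrt b\,v}.$$
The numerator equals $s/m$, so $\varphi(0)=0$. By Lemma 5(a), $0\le\varphi\le C$ on the relevant spectra.

The matrix $\varphi(S_J)$ has rank at most $n$. By the resolvent identity, $\varphi(S_J)-\varphi(S_{\mathcal I})$ has rank at most $k_0$. Removing the trace does not increase the Frobenius norm, and $\Delta\asymp\lambda\sqrt n$. The first three bounds follow.

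For the last claim, pass to a subsequence on which $\gamma$ and $b$ converge, and use the same letters for the limits. The Gram matrix of the inliers is a rank-$r$ perturbation of a white Wishart matrix. By (F4),
$$\frac1{n_1}\|\varphi(S_{\mathcal I})^\circ\|_F^2\to\int\varphi^2dF-\gamma\Big(\int\varphi\,dF\Big)^2 .$$
The orthonormal polynomials $U_j$ of the semicircle law satisfy $vU_j=U_{j+1}+U_{j-1}$ and $f=\sum_{j\ge0}b^{j/2}U_j$. The semicircle integrals of $f$, $f^2$ and $vf^2$ are therefore $1$, $1/(1-b)$ and $2\sqrt b/(1-b)$. The limit equals
$$\frac1{(1+\sqrt{\gamma b})^2}\Big(\frac{1+\gamma+2\sqrt{\gamma b}}{1-b}-\gamma\Big)=\frac1{1-b}.$$
Multiplying by $n_1\lambda^2$ gives $2\Delta^2$. ∎

### Proof of Lemma 7

Drop the index $i$. Put $B=B_{\mathcal I\setminus i}$ and $R'=(zI-\kappa S_{\mathcal I\setminus i})^{-1}$, so that $B=\theta rR'-\alpha(\operatorname{tr}R')I$.

*Step 1: the gradient of $\log h$ is small.* Since $(I+\theta P)^{-1}=I-\kappa P$, the joint log-density of the inliers has gradient $-(I-\kappa M)w$ with respect to $w=w_i$. In the variable $y$ this gives
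$$\nabla\log h(y)=(\kappa M-\theta rR')y+\alpha\kappa My+\alpha(\operatorname{tr}R'-1)y.\tag{7}$$
Let $\rho=\sqrt{\lambda\gamma}+\sqrt{\lambda b}+(\log n)/\sqrt r=o(1)$. The estimates that follow hold w.o.p.

For every inlier $k$, the variable $\|Pw_k\|^2/(1+\theta)$ has law $\chi_r^2$. Also $\mathbb E(|\chi_r^2-r|-\sqrt r\log n)_+=n^{-\omega(1)}$. Conditioning on $W_{\mathcal I}$ and using Markov's inequality, we obtain $w_k^TMw_k=(1+\theta)r(1+O(\rho))$. By Lemma 5(b),
$$w_k^TRw_k=(1+\theta)(1+O(\rho)).\tag{8}$$
The Sherman–Morrison formula now gives
$$\theta rR'y=\frac{\theta rRy}{1+\kappa w^TRw}=(1+O(\rho))\,\kappa rRy .$$
By Lemma 5(a) and $\|y\|\le2\sqrt m$, we have $\|\kappa rRy\|=O(\sqrt{\lambda r})$. Together with Lemma 5(b), this bounds the first two terms of (7) by $O((\rho+\alpha)\sqrt{\lambda r})$.

For the third term, (8) gives
$$z\operatorname{tr}R=m+\kappa\sum_{k\in\mathcal I}w_k^TRw_k=z(1+O(\rho)).$$
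The matrix $R-R'$ has rank one and lies between $0$ and $R$. Its trace is at most $\|R\|=O(1/n)$, so $\operatorname{tr}R'=1+O(\rho)$. Altogether,
$$\|\nabla\log h(y_i)\|\le C(\rho+\alpha)\sqrt{\lambda r}\le C\lambda\sqrt n\big(\sqrt{r/m}+\sqrt\lambda\big)+C\sqrt\lambda\log n .$$
Because $\lambda\sqrt n=O(\sqrt{\log n})$ and $r/m=O(\log^{-2}n)$, this is at most $\epsilon:=C/\sqrt{\log n}$.

On the event $\|B\|\le1/2$ we always have $\|\nabla\log h(y)\|\le3\|y\|$, since $0\preceq M\preceq I$. The Cauchy–Schwarz and Markov inequalities then show that w.o.p.
$$\beta:=\int\|\nabla\log h\|^2\,\mathbf 1_{\|\nabla\log h\|>\epsilon}\,d\mu=n^{-\omega(1)} .$$

*Step 2: iteration.* Fix such a realization of $\mathcal F_i$. By (F2), $\nu$ has Poincaré constant at most $2$. If $f$ vanishes on a set of $\nu$-measure at least $1/2$, then
$$\mathbb E_\nu f^2\le2\operatorname{Var}_\nu f\le4\,\mathbb E_\nu\|\nabla f\|^2.\tag{9}$$
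Note that $4\|\nabla\sqrt h\|^2=h\|\nabla\log h\|^2$.

For $a\ge2$, Markov's inequality gives $\nu(h>a)\le1/2$. Applying (9) to $(\sqrt h-\sqrt a)_+$ yields
$$\mu(h>4a)\le4\epsilon^2\mu(h>a)+4\beta .$$
Iterate this $\Theta(\eta\log n)$ times. Since $\epsilon\to0$, we get $\mu(h>n^\eta)=n^{-\omega(1)}$.

Next, $\operatorname{Var}_\nu\sqrt h\le(\epsilon^2+\beta)/2=o(1)$ and $\mathbb E_\nu h=1$, so $\nu(h<1/4)\le1/2$. For $a\le1/4$, applying (9) to $(\sqrt a-\sqrt h)_+$ yields
$$\nu(h<a/4)\le4\epsilon^2\nu(h<a)+4\beta/a .$$
Iterating while $a\ge4n^{-\eta}$ gives $\nu(h<n^{-\eta})=n^{-\omega(1)}$. Finally,
$$\mathbb E_\nu(dQ/d\nu)^2=\det(I-B^2)^{-1/2}\le e^{\|B\|_F^2}=n^{O(1)},$$
so Cauchy–Schwarz transfers this bound from $\nu$ to $Q$. ∎

### Proof of Lemma 8

Condition on $P$ and the columns outside $T$. The columns in $T$ are then independent. With high probability, (i) holds and the conditional probability of violating (ii) is at most $1/10$.

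Let $Z=g^TAg/\sigma$, with $g$ standard Gaussian, and let $\psi$ be its cumulant generating function. If $a_k$ are the eigenvalues of $A/\sigma$, then
$$\psi''(s)=\sum_k\frac{2a_k^2}{(1-2sa_k)^2}=1+o(1)\qquad\text{for }|s|=O(\sqrt{\log n}).$$
Given $0\le t=O(\sqrt{\log n})$, tilt by the value $s$ for which $\psi'(s)=t+2$. By Chebyshev's inequality, the tilted law gives mass at least $1/2$ to $[t,t+4]$. The same argument applies to $-Z$. Undoing the tilt gives
$$\mathbb P(\pm Z\ge t)\ge e^{-t^2/2}n^{-o(1)}.\tag{10}$$
Put $c_1=c/8$ and $t_k=\sqrt{2\log n_k}-c_1\sqrt{\log n}$ for $k=1,2$. Whenever $t_k\ge0$, we have $n_ke^{-t_k^2/2}\ge n^{c_1^2/2}$.

*Outliers.* If $t_2\ge0$, then (10) and independence give w.h.p. an outlier with $y_j^TAy_j\ge\sigma t_2$. If $t_2<0$, Chebyshev's inequality shows that a given outlier has $y_j^TAy_j\ge-c_1\sigma\sqrt{\log n}$ w.h.p. In both cases some outlier reaches $\sigma(t_2-c_1\sqrt{\log n})$.

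*Inliers.* Write $y^TAy=(g+u)^TA'(g+u)$, where $A'=A/(1+\alpha)$ and $u\sim\mathcal N(0,\theta P)$ is independent of $g$. The map $g\mapsto-g$ preserves $g^TA'g$ and reverses the cross term. Thus, given $u$ and $g^TA'g$, the cross term is symmetric.

Let $L=(1-c)K\sigma$. Since $\mathbb P(g^TA'g\ge-3\sigma)\ge4/5$,
$$\tfrac1{10}\ge\mathbb P(y^TAy>L)\ge\tfrac25\,\mathbb P(u^TA'u>L+3\sigma).$$
Hence $u^TA'u\le L+3\sigma$ with probability at least $3/4$. Using the symmetry again, together with (10) for $A'$,
$$\mathbb P\big(y^TAy\le L+3\sigma-\sigma t_1\big)\ge e^{-t_1^2/2}n^{-o(1)} .$$
By independence, w.h.p. at least $n^{c_1^2/3}$ inliers in $T$ satisfy this event. The outlier found above exceeds each of them by at least
$$\sigma\big(cK-3c_1\sqrt{\log n}-3\big)\ge c_1\sigma\sqrt{\log n}.$$
The lemma follows with $c'=c_1^2/3$. ∎

### Proof of Lemma 9

Let $\rho_k=\|Px_k\|^2$ and $\xi_k=(m\rho_k-r)/\sqrt{r(m-r)}$. For standard Gaussian $g$, the ratio $\beta=\|Pg\|^2/\|g\|^2$ equals $(r/m)(1+O(\log n/\sqrt r))$ w.o.p. For an outlier, $\rho_k$ is distributed as $\beta$. For an inlier, it is distributed as $\beta+\theta\beta(1-\beta)/(1+\theta\beta)$. Therefore w.o.p., for all $k$,
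$$\xi_k=(1+o(1))\sqrt{\tilde\lambda}\,\mathbf 1_{k\in\mathcal I}+O(\log n/\sqrt m).\tag{11}$$

Condition on $P$, on all $\rho_k$ and on $x_i$. The components of each other $x_k$ in the range and kernel of $P$ have independent uniform directions. Thus the variables $Y_k=m(x_i^Tx_k)^2$ are independent, with means
$$v_k=m\Big(\frac{\rho_i\rho_k}r+\frac{(1-\rho_i)(1-\rho_k)}{m-r}\Big)=1+\xi_i\xi_k .$$
By (11) and $n=O(m)$, we have $\bar v:=\max_kv_k\le(1+o(1))(1+\tilde\lambda)$ and
$$\sum_{k\in J\setminus i}v_k=|J|+\tilde\lambda|J\cap\mathcal I|\mathbf 1_{i\in\mathcal I}+o(n\tilde\lambda+\sqrt n).$$

A coordinate of a uniform unit vector is symmetric, and its even moments are at most those of a Gaussian with the same variance. Hence every moment of $Y_k$ is at most the corresponding moment of $v_k\chi_1^2$, and the means agree. The Chernoff bound underlying (F3) then bounds the upper deviation of $\sum_kY_k$ by $\bar v(t\sqrt{2|J|}+t^2)$, outside probability $e^{-t^2/2}$. Since $\operatorname{Var}Y_k\le2\bar v^2$ and $v_k-Y_k\le\bar v$, Bernstein's inequality gives the same bound for the lower deviation. ∎
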